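# Forged Attendance: The Round Complexity of Byzantine-Robust Federated Learning under Any Selection Strategy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An honest client answers an invitation only when it happens to be available. A Byzantine client can answer whenever it is invited, and inverse-probability correction then amplifies it. We determine what this costs in nonconvex federated learning, up to logarithmic factors in the parameters, for every schedule of selection and availability probabilities. We give a method, METER, that works with any adaptive selector and reaches the optimal Byzantine error without trusted data or rounds that involve all clients. Whenever METER is still running, its schedule contains an explicit obstruction, a *blockade*, in which successive groups of clients are either starved or impersonated. Conversely, a blockade stops every algorithm, even one with local steps, accumulated corrections and a nearly exact trial function. For stationary schedules we obtain a closed formula. In it the attackers contribute one additive term, which does not grow with the length of the optimization and appears only below an availability threshold.

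## 1 INTRODUCTION

In Byzantine federated learning, a server trains a model with $M$ clients, of which an unknown set $\mathcal B$ with $|\mathcal B|\le B$ behaves arbitrarily. Write $\mathcal G$ for the other clients and $G=|\mathcal G|$. The task is to find $x$ with $\|\nabla f(x)\|\le\varepsilon$, where

$$f(x)=\frac1G\sum_{m\in\mathcal G}f_m(x).\tag{1}$$

Two mechanisms decide who takes part in a round. A *selector* invites some clients, often using reports that attackers can falsify. An invited client then answers with some *availability* $q$. The RaP method (Anonymous, 2027) combines general selectors, random unavailability and Byzantine clients. It rescales replies by $1/q$, periodically gathers accumulated gradients from all clients, and validates both on a trusted dataset. This raises the question of how many rounds the setting requires, and which of these ingredients are needed.

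The difficulty is that the server can verify an invitation but cannot verify availability. If $q\ll B/M$, Byzantine clients can supply most of the replies in any round they choose. They can save their appearances for the rounds that matter, and in a large population each of them may need to appear only once. We call this *forged attendance*. Waiting for enough honest replies to outvote it at every step would multiply the length of the optimization by the cost of the attack.

**Our contributions.**

- We give a method that is correct for every adaptive selector and attack. On every run, it either stops or its schedule contains a blockade (Theorem 3.5).
- We prove that a blockade stops every algorithm, using a Byzantine set fixed before training (Theorem 3.6). Thus METER is near-optimal on each schedule separately (Corollary 3.7).
- We evaluate the complexity of all stationary schedules (Corollary 4.1). With $C$ uniform invitations per round and heterogeneity $\zeta$, forged attendance adds about $B\zeta^2/(Cq\varepsilon^2)$ rounds if $q$ is below about $B\zeta^2/(M\varepsilon^2)$. Above that threshold the term disappears.

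## 2 RELATED WORK

**Robust aggregation.** With heterogeneity $\zeta$, gradient error of order $\zeta\sqrt{B/M}$ is unavoidable, and it is attainable under full participation (Karimireddy et al., 2022; Allouah et al., 2023). Our estimator uses centered clipping (Karimireddy et al., 2021). BANT (Molodtsov et al., 2026) and RaP instead score updates with a trial function built from trusted data.

**Client selection.** Power-of-Choice (Cho et al., 2022), Oort (Lai et al., 2021) and Fed-CBS (Zhang et al., 2023) select clients from their reports. Wang & Ji (2022) and Xiang et al. (2026) analyze general participation without attackers. Tyurin (2025) gives matching bounds for arbitrary computation speeds of honest workers, and is the closest precedent for a characterization that holds schedule by schedule.

The attack-free parts of our argument follow known lines. We use SPIDER (Fang et al., 2018) arranged on a tree (Arora et al., 2023), and the chain constructions of Carmon et al. (2020) and Arjevani et al. (2023).

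**Byzantine robustness under partial participation.** Allouah et al. (2024) and Malinovsky et al. (2024) treat uniform sampling. The latter list non-uniform and arbitrary participation as an open direction. DeMoA (Otsuka et al., 2026a) samples each client with probability $p$ after one full round, and its round bound contains the term $L\Delta/(p\varepsilon^2)$. In asynchronous learning, Dahan & Levy (2024) assume a bound on the fraction of Byzantine updates, while Damaskinos et al. (2018) and Otsuka et al. (2026b) throttle senders.

For a convex trial function, RaP states a bound of order $M^2/(C\varepsilon^4\min_m q_m)$ on device communications. That bound shows no heterogeneity floor, but the term $3\gamma\delta_2/2$ of its one-step inequality is dropped in the final averaging. We know of no earlier matching bounds for general selection when attackers choose their own attendance.

Two further ideas are borrowed. Our per-client meters resemble individual privacy filters (Feldman & Zrnic, 2021). Our suspicion scores and their rounding adapt the multiplicative technique for online set cover (Alon et al., 2009).

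## 3 METHODOLOGY

### 3.1 ALGORITHM DESIGN

**Participation.** A round consists of one broadcast followed by $C$ *draws*. Draw $t$ invites at most one client, and invites client $m$ with conditional probability $s_{t,m}$. If that client is honest, it answers with conditional probability $q_{t,m}\in(0,1]$. Put $p_{t,m}=s_{t,m}q_{t,m}$.

The numbers $(s_{t,m},q_{t,m})$ form the *schedule*. They may depend on the entire past, including Byzantine reports, and the server learns them as they occur. Any selector can be written this way by revealing its cohort one client at a time. A selector that cannot state its probabilities may announce its choice as a point mass.

The set $\mathcal B$ is fixed before training. Its members know the functions and the whole history. After seeing the invitations and honest replies of a round, they decide which of their own invitations to answer and what to send. Their declared availabilities are arbitrary.

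**Parameters.** The constants $L,\Delta,\zeta,\sigma$ are defined in Section 3.2. Set

$$\varepsilon_0=10^{-5}\varepsilon,\qquad \Lambda=10\ln\frac{ML\Delta}{\varepsilon_0^2},\qquad a_*=\Big\lfloor\frac{M\varepsilon_0^2}{\zeta^2}\Big\rfloor .$$

Let $H$ be the largest power of two not exceeding $\max\{1,\zeta/(\Lambda\varepsilon_0)\}$, and let $S=H\lceil L\Delta/(H\varepsilon_0^2)\rceil$. Honest clients compute each requested gradient on a fresh minibatch of size $\max\{1,\lceil\sigma^2/\varepsilon_0^2\rceil\}$.

A *call* to COLLECT (Algorithm 2) repeats one request over several rounds and returns weighted replies $(w,V)$. Its argument $a$ is the number of clients it may neglect, and $\omega$ is its share of the final error. With $\operatorname{clip}_R$ denoting projection onto the ball of radius $R$, define

$$\operatorname{EST}(\text{request};a,\omega,\rho)=\frac1M\sum_{(w,V)\in\operatorname{COLLECT}(a,\omega)}w\,\operatorname{clip}_{\rho\sqrt{M/a}}(V).$$

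**Algorithm 1** METER – Server

1. Set the suspicion $c_m\leftarrow1/M$ and the meter $b_m\leftarrow0$ for all $m$. Both persist across calls.
2. Repeat for $S/H$ epochs, writing $x_0$ for the current point:
   1. Run $\operatorname{COLLECT}(a_*,H/(4S))$ on the request $\nabla f_m(x_0)$. Find a reply $z$ such that the replies farther than $20\zeta$ from $z$ have total weight at most $M/4$. If there is none, *skip* the epoch by staying at $x_0$ for $H$ steps.
   2. Set $g_0\leftarrow z+\operatorname{EST}(\nabla f_m(x_0)-z;\ a_*,\ H/(4S),\ 31\zeta)$.
   3. For $k=0,\dots,H-1$:
      - If $k\ge1$, let $h$ be the largest power of two dividing $k$, and set
      $$g_k\leftarrow g_{k-h}+\operatorname{EST}\Big(\nabla f_m(x_k)-\nabla f_m(x_{k-h});\ \Big\lfloor\frac M{\Lambda^2h^2}\Big\rfloor,\ \frac h{2S\Lambda},\ 2h\varepsilon_0\Big).$$
      - Set $x_{k+1}\leftarrow x_k-(\varepsilon_0/L)\,g_k/\|g_k\|$, with $0/0=0$.
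3. Return the starting point of a uniformly random one of the $S$ steps.

**Algorithm 2** COLLECT$(a,\omega)$

1. Set $\kappa\leftarrow B\omega/a$. Set the remainder $r_m\leftarrow1$ and the exposure $e_m\leftarrow0$ for all $m$.
2. Process draws $t$ in order while $W:=\sum_m r_m>a$, recomputing $W$ before each draw. For every client $m$:
   1. Call $(t,m)$ *trusted* if $q_{t,m}\ge\max\{c_mW/a,\ \Lambda\kappa\}$.
   2. Set $\bar w\leftarrow a/\Lambda$ if it is trusted, and $\bar w\leftarrow a/(\Lambda\max\{1,B\omega\})$ otherwise.
   3. Set $y_{t,m}\leftarrow\min\{r_m,\bar w p_{t,m}\}$ and $r_m\leftarrow r_m-y_{t,m}$. A reply of $m$ to this draw has weight $w=y_{t,m}/p_{t,m}$.
   4. If $(t,m)$ is trusted, set $e_m\leftarrow e_m+\kappa y_{t,m}/q_{t,m}$.
   5. If it is untrusted and $m$ replies, set $b_m\leftarrow b_m+\kappa w$. Discard this reply if now $b_m>3$.
3. Ignore the rest of the current round. Set $c_m\leftarrow c_m\exp(\Lambda e_m)$ for all $m$, and return the kept replies.

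**Two limits on a Byzantine client.** A client that answers every invitation inflates its expected weight by $1/q$. The exposure records this inflation whether or not the client was invited, and trusted pairs are those for which it is still affordable. All other replies get smaller weights and are charged to a lifetime meter. Smaller weights mean longer waits. The suspicion scores ensure that the server waits only where one fixed Byzantine set, of nearly the allowed size, could exploit haste.

### 3.2 THEORETICAL ANALYSIS

**Assumption 3.1.** For all $x,y$, $\frac1G\sum_{m\in\mathcal G}\|\nabla f_m(x)-\nabla f_m(y)\|^2\le L^2\|x-y\|^2$. The initial value of $f$ is at most $\inf f+\Delta$.

**Assumption 3.2.** For all $x$, $\frac1G\sum_{m\in\mathcal G}\|\nabla f_m(x)-\nabla f(x)\|^2\le\zeta^2$.

**Assumption 3.3.** Honest stochastic gradients are independent and unbiased, with variance at most $\sigma^2$.

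Write $K=L\Delta/\varepsilon^2$. The upper bounds concern the range

$$10^5\,\zeta\sqrt{(B+1)/M}\ \le\ \varepsilon\ \le\ \min\{\zeta,\ L\Delta/\zeta\}.\tag{2}$$

For $B\ge1$, the left end is the Byzantine floor up to a constant. We have not optimized constants.

**Definition 3.4.** A *blockade* of the first $T$ rounds of a schedule consists of

- a partition of these rounds into intervals $I_1,\dots,I_J$, called *windows*;
- a nonempty group $A_j\subseteq[M]$ for each window;
- a set $\mathcal F$ of *forged* pairs $(t,m)$.

Let $I_j^-$ be the set of draws in $I_j$ outside its last round. Let $n_j$ be the sum of $p_{t,m}$ over the unforged pairs in $I_j^-\times A_j$. The *width* of the blockade is $\min_j|A_j|$, and

$$\text{length}=\sum_j(1+n_j)\sqrt{\frac M{|A_j|}},\qquad \text{price}=\sum_{(t,m)\in\mathcal F}p_{t,m}+\sum_m\ \max_{t:(t,m)\in\mathcal F}q_{t,m},$$

where an empty maximum is zero.

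Informally, a group $A$ can hold information worth $\sqrt{M/|A|}$ gradient steps, and each of its unforged replies releases one such piece. A forged reply releases nothing, because a contradictory reply is equally likely. The first sum in the price pays for these contradictory replies. The second pays for having corrupt clients in place before the selector draws.

#### 3.2.1 CONVERGENCE RESULT

**Theorem 3.5.** *Suppose Assumptions 3.1–3.3 and (2) hold. For every adaptive schedule and every attack:*

*(a) The probability that METER returns a point with $\|\nabla f\|>\varepsilon$ is at most $1/4$.*

*(b) On every run that uses round $T$, the first $T$ rounds of the realized schedule have a blockade of length $O(\Lambda^4K)$, price $O(\Lambda^4B)$ and width at least $a_*$.*

#### 3.2.2 MATCHING LOWER BOUND

The lower bound allows randomization and messages of any size. A reply may depend on all broadcasts and invitations so far, and on $Q$ adaptive queries for exact values and gradients of $f_m$. This covers stateful clients, local steps and accumulation while unselected, since a client can replay its history. The server may make $Q$ queries to a trial function $f_0$ before each broadcast and before its output.

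**Theorem 3.6.** *Let $\ell=\lceil c_0\ln(2CKMQT)\rceil$, where $c_0$ is a large universal constant. Suppose $K\ge1$ and $B+1\le M\varepsilon^2/\zeta^2$. Consider a fixed schedule whose first $T$ rounds have a blockade with*

$$\text{length}\le K/\ell^5,\qquad\text{price}\le B/\ell^2,\qquad\text{width}\ge\ell^4M\varepsilon^2/\zeta^2 .$$

*For every algorithm there are functions satisfying Assumptions 3.1–3.3 with $\sigma=0$, a fixed set of at most $B$ Byzantine clients, and an attack, such that the output after $T$ rounds has $\|\nabla f\|>\varepsilon$ with probability at least $3/4$. The instance has a trial function with $\sup_x\|\nabla f_0(x)-\nabla f(x)\|\le\ell^3\varepsilon$.*

**Corollary 3.7.** *Under the conditions of Theorem 3.5, suppose a run of METER uses round $T$, and freeze the schedule it met. There is $P=O(\ln^6(2CKMQT))$ with the following property. If $M\varepsilon^2/\zeta^2\ge P^3(B+1)$, then no algorithm can guarantee accuracy $\varepsilon/P$ against $PB$ Byzantine clients, with probability above $1/4$, in $T$ rounds of that schedule.*

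## 4 CLIENT SELECTION UNDER BYZANTINE ATTACKS

Call a schedule *stationary* if all rounds have the same probabilities and $q_{t,m}=q_m$. Let $p_m>0$ be the sum of $p_{t,m}$ over one round. Write $p(A)=\sum_{m\in A}p_m$ and $q(A)=\sum_{m\in A}q_m$, and define

$$T_*(K,B,a)=K+\max_{|A|\ge a}\ \frac{K\sqrt{|A|/M}+B\cdot\mathbf 1[q(A)\le B]}{p(A)} .$$

**Corollary 4.1.** *Consider a stationary schedule under the conditions of Theorem 3.5, and put $a_0=M\varepsilon^2/\zeta^2$.*

*(a) METER stops within $3T_*(PK,PB,a_0/P)$ rounds, for some $P=O(\Lambda^4)$.*

*(b) Let $P=\ell^{11}$. If $Pa_0\le M$ and $T\le T_*(K/P,B/P,Pa_0)/3$, no algorithm can guarantee success with probability above $1/4$ in $T$ rounds.*

Table 1 evaluates $T_*(K,B,a_0)$ when all availabilities equal $q$. In a *tournament* of constant size $D$, each draw invites the highest-ranked of $D$ independent uniform candidates. This models Power-of-Choice with a stable, known ranking. It has $p(A)\ge Cq(|A|/M)^D$, with equality for the lowest-ranked clients.

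Table 1: Optimal number of rounds, up to logarithmic factors in the parameters.

| Selector | Without attackers | Added when $q\lesssim B\zeta^2/(M\varepsilon^2)$ |
|---|---|---|
| Uniform | $K+\dfrac{K}{Cq}\cdot\dfrac\zeta\varepsilon$ | $\dfrac B{Cq}\Big(\dfrac\zeta\varepsilon\Big)^2$ |
| Tournament | $K+\dfrac K{Cq}\Big(\dfrac\zeta\varepsilon\Big)^{2D-1}$ | $\dfrac B{Cq}\Big(\dfrac\zeta\varepsilon\Big)^{2D}$ |

The last column does not involve $L\Delta$, so the attack is paid for once. It scales with the *number* of Byzantine clients, so it grows with the population even when their fraction is fixed. Above the threshold, the population size enters only through logarithms, and attackers can slow training only by changing the schedule.

## 5 CONCLUSION AND FUTURE WORK

Up to logarithmic factors, starvation and impersonation are the only obstacles to Byzantine-robust nonconvex learning on a given schedule. One method is near-optimal on all schedules, without trusted data or all-client exchanges.

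The result assumes known honest availabilities, minibatch replies, and a Byzantine fraction below a small constant. The lower bound freezes the schedule, so it does not rule out gains from knowing how an adaptive selector depends on the data or on its earlier draws. Unknown availabilities, convex objectives and Byzantine fractions near $1/2$ are natural next cases.

## A THEORETICAL ANALYSIS

### A.1 NOTATION

The *past* of a draw consists of all earlier rounds, together with the invitations and honest replies of earlier draws in its round. It also includes the probabilities announced for the draw. The quantities $W$ and $y_{t,m}$, and the trust labels, are determined by the past.

For Theorem 3.5(a) we may assume that the run has bounded length. Indeed, replacing the schedule after round $T$ by uniform draws with $q=1$ forces termination. A bound for every such schedule gives the general bound as $T\to\infty$.

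Index the calls by $i$. There are at most $2S$ of them, and at most $S/(2h)$ are difference calls with a given $h$. From (2) we get $S\le2L\Delta/\varepsilon_0^2$, $\log_2H\le\Lambda$ and $\zeta/\varepsilon_0\le2\Lambda H$. Hence

$$B+1\le a_*\le a_i\le\frac M{100},\qquad\sum_i\kappa_i\le\sum_i\omega_i\le1,\qquad\sum_i\sqrt{M/a_i}=O(\Lambda^2K).\tag{3}$$

Let $X_i$ be the total weight of the kept Byzantine replies in call $i$, divided by $a_i$. All $O(\cdot)$ constants are universal.

### A.2 GENERAL INEQUALITIES AND LEMMAS

Let $\xi_t\in[0,1]$ be a finite adapted sequence. Put $Y=\sum_t\xi_t$ and $\bar Y=\sum_t\mathbb E[\xi_t\mid\text{past}]$. The partial sums make $\exp(Y-(e-1)\bar Y)$ and $\exp(-Y+(1-1/e)\bar Y)$ supermartingales, so

$$\Pr[Y\ge2\bar Y+\lambda]\le e^{-\lambda},\qquad\Pr[Y\le\bar Y/2-\lambda]\le e^{-\lambda}.\tag{Tail}$$

**Lemma A.1.** *On every run, each client's exposures sum to at most $1$ over all calls, and $\sum_mc_m\le1+2\Lambda^2B$.*

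*Proof.* Trusted pairs have $q_{t,m}\ge\Lambda\kappa$. So in one call $\Lambda e_m\le\sum_ty_{t,m}\le1$. They also have $c_m\le q_{t,m}a/W\le1$. Thus $c_m$ grows only when it is at most $1$, and then by a factor at most $e$. It starts at $1/M$, so the total exposure is at most $(1+\ln M)/\Lambda\le1$.

Let $W_t$ be the value of $W$ before draw $t$. Since $e^u-1\le2u$ on $[0,1]$, one call increases $\sum_mc_m$ by at most

$$2\Lambda\kappa\sum_{(t,m)\text{ trusted}}\frac{c_my_{t,m}}{q_{t,m}}\le2\Lambda\kappa a\sum_t\frac{W_t-W_{t+1}}{W_t}\le2\Lambda B\omega(1+\ln M).$$

In the last step the final summand is at most $1$, and each other one is at most $\ln(W_t/W_{t+1})$. Sum over the calls using (3). □

**Lemma A.2.** *With probability at least $1-Me^{-\Lambda}$, no honest reply is discarded. Moreover, $\mathbb E\sum_i\omega_iX_i\le4$.*

*Proof.* Every meter increment satisfies $\kappa w\le1/\Lambda$. For an honest client, the conditional means of the increments are at most $\kappa y_{t,m}$, and so they sum to at most $\sum_i\kappa_i\le1$. Applying (Tail) to $\Lambda b_m$ gives $\Pr[b_m>3]\le e^{-\Lambda}$.

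Now fix $m\in\mathcal B$ and sum $\kappa w$ over its kept replies. The untrusted ones contribute at most $3$. A trusted pair contributes only if $m$ is invited, so its conditional mean is at most $s_{t,m}\kappa y_{t,m}/p_{t,m}=\kappa y_{t,m}/q_{t,m}$. These terms sum to at most $1$ by Lemma A.1.

Summing over $\mathcal B$ gives $\mathbb E\sum_i\kappa_ia_iX_i\le4B$, and $\kappa_ia_i=B\omega_i$. If $B=0$, all $X_i$ vanish. □

**Lemma A.3.** *Suppose that, given the history at the start of a call to EST, honest replies $V_m$ satisfy $\frac1G\sum_{\mathcal G}\mathbb E\|V_m\|^2\le\rho^2$. Put $v=\sqrt{a/M}$ and $\bar V=\frac1G\sum_{\mathcal G}\mathbb EV_m$. There is a random variable $E\ge0$, with conditional mean at most $4v\rho$, such that*

$$\|\operatorname{EST}-\bar V\|\le E+Xv\rho$$

*whenever no honest reply is discarded.*

*Proof.* The clipping radius is $\rho/v$. Byzantine replies therefore contribute at most $(Xa/M)\rho/v=Xv\rho$.

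Let $E$ be the error of the estimate formed from all honest replies, kept or not. Put $\rho_m^2=\mathbb E\|V_m\|^2$, and let $r_m$ be the final remainders. That estimate equals

$$\frac1M\sum_{m\in\mathcal G}(1-r_m)\,\mathbb E\operatorname{clip}(V_m)$$

plus a sum of martingale differences, one per draw. There are four sources of error.

- The martingale has second moment at most $M^{-2}\,\mathbb E\sum_t\sum_{m\in\mathcal G}p_{t,m}w^2\rho_m^2$. Since $p_{t,m}w^2\le ay_{t,m}$ and $\sum_ty_{t,m}\le1$, this is at most $v^2\rho^2$.
- The remainders contribute at most $M^{-1}\sum_{\mathcal G}r_m\rho_m\le v\rho$, because $\sum_mr_m^2\le a$.
- Clipping contributes at most $v\rho$, because $\|V-\operatorname{clip}_RV\|\le\|V\|^2/R$.
- Dividing by $M$ instead of $G$ contributes at most $(B/M)\rho\le v\rho$. □

### A.3 PROOF OF CONVERGENCE OF ALGORITHM 1

**Proof of Theorem 3.5(a).**

*Centers.* Consider the first call of an epoch. Call a reply *near* if it is honest and within $10\zeta$ of $\nabla f(x_0)$. Averaged over $\mathcal G$, the mean squared deviation of a reply is at most $2\zeta^2$. So the probabilities of not being near sum to at most $M/50$.

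The conditional means of the near weights therefore sum to at least $G-a_*-M/50\ge0.9M$. Apply (Tail) to the increments $100\Lambda w/M\le1$. With probability at least $1-e^{-\Lambda}$, the near weight exceeds $M/4$.

Let $\mathcal E$ be the event that this holds in every epoch and no honest reply is discarded. Then $\Pr[\mathcal E^c]\le(M+S)e^{-\Lambda}\le0.01$. On $\mathcal E$, every accepted $z$ is within $20\zeta$ of a near reply, so $\|z-\nabla f(x_0)\|\le30\zeta$.

*Skipped epochs.* Near replies are within $20\zeta$ of each other. On $\mathcal E$, a skip thus requires the other replies to have weight above $M/4$. Their expected weight is at most $M/50+a_*\mathbb EX_i$. By Lemma A.2, the average of $\mathbb EX_i$ over the first calls of the epochs is at most $16$. The expected fraction of epochs skipped on $\mathcal E$ is therefore at most $0.08+64a_*/M\le0.09$.

*Gradient errors.* On $\mathcal E$, every call to EST satisfies the hypothesis of Lemma A.3. For $g_0$, the second moment is at most $902\zeta^2\le(31\zeta)^2$. For a difference call, $\|x_k-x_{k-h}\|\le h\varepsilon_0/L$, so it is at most $(h^2+2)\varepsilon_0^2\le(2h\varepsilon_0)^2$.

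The call for $g_0$ enters $h_i=H$ of the vectors $g_k$. A difference call at index $k$ enters exactly $g_k,\dots,g_{k+h-1}$, and for it we put $h_i=h$. In both cases $h_iv_i\rho_i\le124S\varepsilon_0\omega_i$. The hypothesis of Lemma A.3 is determined at the start of each call, so Lemmas A.2 and A.3 give

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum\|g_k-\nabla f(x_k)\|\Big]\le124S\varepsilon_0(4+4)=992S\varepsilon_0 .$$

Here and below, the sum runs over all steps of unskipped epochs.

*Descent.* The function $f$ is $L$-smooth, and $\langle\nabla f,g/\|g\|\rangle\ge\|\nabla f\|-2\|g-\nabla f\|$. Telescoping the descent inequality yields

$$\sum\|\nabla f(x_k)\|\le\frac{L\Delta}{\varepsilon_0}+\frac{S\varepsilon_0}2+2\sum\|g_k-\nabla f(x_k)\| .$$

The expectation of the right side on $\mathcal E$ is at most $2000S\varepsilon_0=0.02S\varepsilon$. By Markov's inequality, the total failure probability is at most $0.01+0.09+0.02<1/4$. □

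**Proof of Theorem 3.5(b).** Fix the run.

*Windows.* Within each call, group the rounds by the value of $\lceil\log_2W\rceil$ at their start. This gives at most $\Lambda$ windows per call. Window $j$ inherits $a_j,\omega_j,\kappa_j$ from its call.

Let $W^{(j)}>a_j$ be the value of $W$ at the start of its last round. Let $U_j$ be the set of clients with $r_m>0$ at that moment. Then $|U_j|\ge W^{(j)}$, and $W\le2W^{(j)}$ throughout the window. A client $m\in U_j$ has $y_{t,m}=\bar wp_{t,m}$ at every draw of $I_j^-$, so

$$\sum_{t\in I_j^-}\bar w\,p_{t,m}\le1.\tag{4}$$

*Groups.* Give the clients independent uniform priorities $\pi_m\in[0,1]$. Let $A_j$ consist of the $a_j$ members of $U_j$ with the smallest priorities. By (Tail), all of these priorities are at most $8\Lambda a_j/W^{(j)}$, except with probability $e^{-\Lambda}$. The number of windows is at most $2S\Lambda<e^\Lambda/2$.

Let $c_m$ denote the suspicions in round $T$. Since $\mathbb E\min\{M,1/\pi_m\}=1+\ln M$, Markov's inequality gives $\sum_mc_m\min\{M,1/\pi_m\}\le2\Lambda\sum_mc_m$ with probability at least $1/2$. Some choice of priorities satisfies all these conditions. For that choice,

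$$\sum_mc_m\max_{j:\,m\in A_j}\frac{W^{(j)}}{a_j}\le16\Lambda^2\sum_mc_m.\tag{5}$$

*Length and width.* If $B\omega_j>1$, forge the untrusted pairs in $I_j^-\times A_j$. Forge nothing else. Every unforged pair in $I_j^-\times A_j$ has $\bar w=a_j/\Lambda$, so (4) gives $n_j\le\Lambda$. By (3), the length is $O(\Lambda^4K)$ and the width is at least $a_*$.

*Price.* The price is zero if $B=0$, so let $B\ge1$. By (4), the forged pairs of window $j$ have total $p_{t,m}$ at most $\Lambda B\omega_j$. Over all windows this is at most $\Lambda^2B$.

A forged pair is untrusted and suspicions only grow, so $q_{t,m}\le2c_mW^{(j)}/a_j+\Lambda\kappa_j$. By (5) and Lemma A.1, the second sum in the price is at most

$$32\Lambda^2(1+2\Lambda^2B)+\sum_ja_j\Lambda\kappa_j=O(\Lambda^4B).\qquad\square$$

### A.4 PROOF OF THE LOWER BOUND

We may assume $\mathcal F\subseteq\bigcup_jI_j^-\times A_j$. Taking $c_0$ large makes $\ell$ exceed any required universal constant.

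**Locks.** The instance is a chain of *locks* $k=1,\dots,N$. Each has a scale $h_k$ and a group $\Gamma_k$. For window $j$, let $h(j)$ be the least power of two that is at least $\sqrt{M/|A_j|}$. The $j$-th segment of the chain consists of

- locks with group $[M]$ and scales $1,2,\dots,h(j)/2$, with none if $h(j)=1$;
- then $\lceil2n_j\rceil+\ell+1$ *main* locks with group $A_j$ and scale $h(j)$.

A final lock has group $[M]$ and scale $1$. Thus $h_k\le2h_{k-1}$ and

$$N\le\sum_kh_k=O(\ell\cdot\text{length})=O(K/\ell^4),\qquad h_{\max}\le\frac{2\zeta}{\ell^2\varepsilon}.\tag{6}$$

Lock $k$ has a block of variables $(x_{k,i})_{i\le\ell}$ and an independent uniform key $\theta_k\in\{\pm1\}^\ell$. Split $\Gamma_k$ into $\ell$ parts $\Gamma_{k,i}$, each of size at least $|\Gamma_k|/(2\ell)$. For $m\in\Gamma_{k,i}$ put

$$\alpha_{k,m}=\frac M{\ell|\Gamma_{k,i}|},\qquad\phi_{k,m}=\alpha_{k,m}\,\theta_{k,i}\tanh(x_{k,i}/h_k).$$

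Both are zero for other $m$, including the index $m=0$ of the trial function. So each client holds at most one bit of each key, and

$$\phi_k:=\frac1M\sum_{m=1}^M\phi_{k,m}=\frac1\ell\sum_i\theta_{k,i}\tanh(x_{k,i}/h_k),\qquad\frac1M\sum_m\alpha_{k,m}^2\le2h_k^2 .$$

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Define gates $\chi_1=1$ and $\chi_k=\chi(\phi_{k-1})$. With $\psi(u)=(|u|-1)_+^2$, set

$$F=\sum_kh_k\Big[\frac1\ell\sum_i\psi(x_{k,i}/h_k)-\chi_k(1+\phi_k)\Big],$$

$$F_m=F+\sum_k\chi_k\prod_{l>k,\ h_l=h_k}(1-\chi_l)\;z_{k,m},\qquad z_{k,m}=h_k(\phi_k-\phi_{k,m}).$$

The average of $F_1,\dots,F_M$ is $F$. For a family $(y_m)$, write $[y]=(\frac1M\sum_{m=1}^M\|y_m\|^2)^{1/2}$.

**Lemma A.4.** *For all keys and all $x,x'$:*

1. *$F(0)-\inf F\le2\sum_kh_k$.*
2. *If $\phi_N(x)<1/2$, then $\|\nabla F(x)\|\ge0.4/\ell$.*
3. *$[F_m-F]=O(h_{\max}^2)$, $[\nabla F_m-\nabla F]=O(h_{\max})$ and $\|\nabla F_0-\nabla F\|=O(\ell)$.*
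4. *$[\nabla F_m(x)-\nabla F_m(x')]=O(\ell)\|x-x'\|$.*

*Proof.* Claim 1 follows from $F(0)\le0$ and $|\phi_k|\le1$.

For claim 2, take the first $k$ with $\phi_k<1/2$, so that $\chi_k=1$. Since $\tanh1>1/2$, some $i$ has $u=\theta_{k,i}x_{k,i}/h_k<1$. The next gate contributes a nonpositive term to $\theta_{k,i}\partial_{k,i}F$. Using $|\tanh''|\le2$,

$$\theta_{k,i}\,\partial_{k,i}F\le-\frac{2(|u|-1)_++\tanh'(u)}\ell\le-\frac{\tanh'(1)}\ell\le-\frac{0.4}\ell .$$

For the remaining claims, note that $\chi'^2\le2\|\chi''\|_\infty\chi$ because $\chi\ge0$. Together with $h_{k-1}\ge h_k/2$, this gives

$$\|\nabla\chi_k\|^2=O(\chi_k/h_k^2),\qquad\|\nabla^2\chi_k\|=O(1/h_k^2).\tag{7}$$

Each summand of $F$ is thus $O(1)$-smooth. Each block occurs in at most two summands, so $F$ is $O(1)$-smooth.

Fix a scale $h$, and let all indices below range over the locks of that scale. Put $P_k=\prod_{i>k}(1-\chi_i)$, and $P_{kl}=\prod_{i>k,\,i\ne l}(1-\chi_i)$ for $k<l$. Regard the $\chi_k$ as success probabilities of independent trials. Considering the last success, and the last two successes, shows that

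$$\sum_k\chi_kP_k\le1,\qquad\sum_{k<l}\chi_k\chi_lP_{kl}\le1.\tag{8}$$

This scale contributes $Z=\sum_k\chi_kP_kz_k$ to $F_m-F$, where we suppress $m$. We have $[z_k]\le3h^2$, $[\nabla z_k]\le3h$ and $[\nabla^2z_k]\le3$. Hence $[Z]\le3h^2$. The formal derivative of $Z$ in $\chi_k$ is $P_kd_k$, where

$$d_k=z_k-\sum_{i<k}\chi_i\prod_{i<l<k}(1-\chi_l)\,z_i,\qquad[d_k]\le6h^2 .$$

Therefore $\nabla Z=\sum_k\chi_kP_k\nabla z_k+\sum_kP_kd_k\nabla\chi_k$. The vectors $\nabla\chi_k$ lie in distinct blocks, so (7) and (8) give $[\nabla Z]=O(h)$. For $m=0$ we have $|z_k|\le h$ and $\|\nabla z_k\|\le1$, and the same calculation gives $\|\nabla Z\|=O(1)$.

The Hessian of $Z$ is

$$\sum_k\chi_kP_k\nabla^2z_k+\sum_kP_kd_k\nabla^2\chi_k+R+R^\top,$$

$$R=\sum_kP_k\nabla z_k\nabla\chi_k^\top-\sum_{k<l}\chi_kP_{kl}\nabla z_k\nabla\chi_l^\top-\sum_{k<l}P_{kl}d_k\nabla\chi_k\nabla\chi_l^\top .$$

The first two sums in the Hessian are block diagonal, and each maps a unit vector to a family with $[\,\cdot\,]=O(1)$. Within each of the three sums in $R$, the terms occupy distinct matrix blocks. By (7) and (8), each of these sums has mean squared Frobenius norm $O(1)$. So $[\nabla^2Z\,y]=O(\|y\|)$ for every $y$.

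There are at most $\ell$ scales, and they are powers of two. Summing over them proves claim 3. Integrating the Hessian bound along a segment proves claim 4. □

**Truncation.** Let $F_m^{(k)}$ be obtained from $F_m$ by setting $\chi_l=0$ for all $l>k$. Its terms containing $\theta_k$ reduce to $-h_k\chi_k\phi_{k,m}$. Hence $F_m^{(k)}$ depends only on $\theta_1,\dots,\theta_{k-1}$ and on the bit of $\theta_k$ held by $m$, if any.

Call $x$ *$k$-safe* if $\phi_l(x)<1/4$ for all $l\ge k$. Near a $k$-safe point, $F_m=F_m^{(k)}$.

**The frontier.** Give every invitation an independent availability coin of bias $q_{t,m}$. Define an index $k(\tau)$ for each round $\tau$ as follows.

- At the start of window $j$, it is the first main lock of segment $j$.
- Within the window, it increases by one after each round in which an unforged invitation to a member of $A_j$ has a successful coin.
- After the last window, $k(T+1)=N$.

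By (Tail), except with probability $Te^{-\ell}$, the frontier stays among the main locks of segment $j$ throughout every window $j$. In that case it increases strictly between windows.

**The attack.** Give each client an independent rate-one Poisson process on $[0,\infty)$, and put

$$\lambda_m=2\sum_{t:(t,m)\in\mathcal F}p_{t,m}+\ell\max_{t:(t,m)\in\mathcal F}q_{t,m}.$$

Client $m$ is Byzantine if its process has a point in $[0,\lambda_m]$. This choice is independent of the invitations and coins. The expected number of Byzantine clients is at most $\ell\cdot\text{price}\le B/\ell$. It therefore exceeds $B$ with probability at most $1/\ell$, and in that case we corrupt nobody.

Each forged invitation that $m$ actually receives uses the next interval of length $\ln(1+q_{t,m})$ of its process. The client *fires* if this interval contains a point. Given the invitations, firings are independent and have probabilities $q_{t,m}/(1+q_{t,m})$.

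Apply (Tail) to the interval lengths divided by the largest forged $q_{t,m}$ of the client. Except with probability $Me^{-\ell}$, every client's used intervals lie in $[0,\lambda_m]$. Then only Byzantine clients fire.

A client that fires in round $\tau$ sends the reply of its honest program run on $F_m^{(k(\tau))}$, with its bit of $\theta_{k(\tau)}$ negated. At all other invitations it follows its coin and its honest program. If the frontier leaves its segment, the attack stops.

**What the server learns.** Condition on the algorithm's random seed, the invitations, and the coins of unforged invitations. Assume that neither of the two (Tail) exceptions occurs. The frontier is now fixed.

Consider the *ideal run*, in which all firings take place and every query of round $\tau$ is answered by the functions $F_m^{(k(\tau))}$. A forged invitation with availability $q$ has three possible outcomes:

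- a reply computed with the negated bit, with probability $q/(1+q)$;
- a reply computed with the true bit, with probability $\frac1{1+q}\cdot q$;
- silence.

The first two probabilities are equal. So the record of which forged invitations are answered, and with which bit values, is independent of all the keys. Condition on this record too.

By induction, all messages through round $\tau$ are functions of the keys before $k(\tau+1)$. Indeed, the broadcast of round $\tau$ depends only on keys before $k(\tau)$. A reply depends in addition on $\theta_{k(\tau)}$ only if it answers an unforged invitation to a member of $A_j$. In that case the frontier advances.

Consequently, each query of round $\tau$ depends only on the keys before $k(\tau)$ and on at most one fixed coordinate of $\theta_{k(\tau)}$. By Hoeffding's inequality, it fails to be $k(\tau)$-safe with probability at most

$$N\exp\big(-(\ell/4-1)^2/(2\ell)\big)\le Ke^{-\ell/128}.$$

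The same holds for the server's final queries and its output, with $k=N$.

If all these points are safe and at most $B$ clients were chosen, the real run coincides with the ideal run. So the real output has $\phi_N<1/4$, except with probability

$$(T+M)e^{-\ell}+\frac1\ell+\big((C+1)(T+1)Q+1\big)Ke^{-\ell/128}\le\frac14 .$$

By averaging, we can fix the keys and the Poisson processes so that this bound still holds. This fixes the functions and $\mathcal B$.

**Scaling.** Let $F_{\mathcal G}$ be the average of the honest $F_m$. Since the width is at most $M$, we have $B\le M/2$. Averages of squares over $\mathcal G$ are thus at most twice those over $[M]$.

We have $F_{\mathcal G}-F=-\frac1G\sum_{\mathcal B}(F_m-F)$, and (6) gives $\sqrt{B/M}\,h_{\max}\le2/\ell^2$. By Cauchy–Schwarz and Lemma A.4,

$$\|\nabla F_{\mathcal G}-\nabla F\|\le0.1/\ell,\qquad|F_{\mathcal G}-F|\le h_{\max}.$$

Set $f_m(x)=4\ell\varepsilon\nu F_m(x/\nu)$ for $m=0,\dots,M$, with starting point $0$. Here $\nu=c_1\ell^2\varepsilon/L$, and the universal constant $c_1$ is large enough that claim 4 of Lemma A.4 gives mean-square smoothness $L$. By (6) and Lemma A.4:

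- the initial gap is $O(\ell\varepsilon\nu K/\ell^4)=O(\Delta/\ell)\le\Delta$;
- the heterogeneity is $O(\ell\varepsilon h_{\max})=O(\zeta/\ell)\le\zeta$;
- $\|\nabla f_0-\nabla f\|=O(\ell^2\varepsilon)\le\ell^3\varepsilon$;
- $\|\nabla f(x)\|\ge1.2\,\varepsilon$ whenever $\phi_N(x/\nu)<1/2$.

This proves Theorem 3.6. □

### A.5 PROOFS OF THE COROLLARIES

**Proof of Corollary 3.7.** Theorem 3.5(b) gives a blockade of length $O(\Lambda^4K)$, price $O(\Lambda^4B)$ and width $\Omega(M\varepsilon^2/\zeta^2)$. Replace $(\varepsilon,B)$ by $(\varepsilon/P,PB)$, which replaces $K$ by $P^2K$. If $P$ is a sufficiently large multiple of $\ln^6(2CKMQT)$, this blockade meets the three conditions of Theorem 3.6. The remaining condition, $PB+1\le M\varepsilon^2/(P\zeta)^2$, holds by hypothesis. □

**Proof of Corollary 4.1.** (a) Consider a blockade with length at most $K'$, price at most $B'$ and width at least $a'$. Split $A_j$ into the clients that occur in $\mathcal F$ and those that do not. Let $A$ be the larger part, and let $n_j'$ be the sum of $p_{t,m}$ over the forged pairs in $I_j^-\times A$.

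Then $(|I_j|-1)\,p(A)\le n_j+n_j'$, and $n_j'>0$ implies $q(A)\le B'$. Also $J\le K'$ and $\sum_jn_j'\le B'$. Summing over the windows gives

$$T\le K'+\sqrt2\,K'\max_{|A|\ge a'/2}\frac{\sqrt{|A|/M}}{p(A)}+B'\max_{|A|\ge a'/2}\frac{\mathbf 1[q(A)\le B']}{p(A)}\le3T_*(K',B',a'/2).$$

Now apply Theorem 3.5(b).

(b) Put $K'=K/P$ and $B'=B/P$, and let $A$ attain the maximum in $T_*(K',B',Pa_0)$. By (2), $1\le\sqrt{M/|A|}\le K/\sqrt P$. Consider three blockades:

- $\lceil K'\rceil$ windows of one round each, with group $[M]$;
- one unforged window with group $A$, lasting $1+\lfloor K'\sqrt{|A|/M}/p(A)\rfloor$ rounds;
- if $q(A)\le B'$, one window with group $A$, lasting $1+\lfloor B'/p(A)\rfloor$ rounds, with all of $I_1^-\times A$ forged.

Each has length at most $2K/\sqrt P$, price at most $2B/P$ and width at least $Pa_0$. One of them covers at least $T_*(K',B',Pa_0)/3$ rounds. Truncate it to $T$ rounds and apply Theorem 3.6. □
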